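# Non-Adaptive Query Exponents for Single-Index Regression with Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-adaptive label queries single-index $\ell_p$-regression needs when the $1$-Lipschitz link is unknown. The target, as in the work of In, Li, Tai and Wu, is cost $(1+\epsilon)\mathsf{OPT}+\epsilon\|Ax^*\|_p^p$, with the optimum taken over all links and all weight vectors. For $p\ge1$ their query bound scales as $\epsilon^{-(p\vee2)}$. We show that in each fixed dimension $d$ this exponent can be lowered for every $p>1$, and we prove a matching lower bound on the exponent whenever $p(d-1)\le 2d$. For least squares the optimal exponent is $2-\frac{2}{d+3}$. For $0<p\le1$ and every $d$ we show that the complexity is $\tilde\Theta(d/\epsilon^{2\vee(1/p)})$, so their bound extends down to $p=1/2$ and no further. All upper bounds allow factors polylogarithmic in the number of rows.

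## 1 Introduction

In active $\ell_p$-regression, an algorithm sees a matrix $A\in\mathbb R^{n\times d}$ and pays for each entry of $b\in\mathbb R^n$ that it reads. For linear models the price of a $(1+\epsilon)$-approximation is known up to logarithmic factors. It is $d/\epsilon^2$ for $0<p\le1$, $d/\epsilon$ for $1<p\le2$, and $d^{p/2}/\epsilon^{p-1}$ for $p>2$ [CP19, PPP21, MMWY22, Yas24].

A single-index model passes $Ax$ entrywise through a link function. Let $\mathsf{Lip}_1$ be the set of $1$-Lipschitz functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. When the link is unknown, the benchmark is
$$\mathsf{OPT}=\min_{f\in\mathsf{Lip}_1,\ x\in\mathbb R^d}\|f(Ax)-b\|_p^p .$$
Let $(f^*,x^*)$ be a minimizer with $\|Ax^*\|_p$ smallest. The task is to output $\hat f\in\mathsf{Lip}_1$ and $\hat x$ such that, with probability at least $0.9$,
$$\|\hat f(A\hat x)-b\|_p^p\le(1+\epsilon)\,\mathsf{OPT}+\epsilon\|Ax^*\|_p^p.\tag{1}$$

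Gajjar, Hegde and Musco [GHM23] introduced guarantees of this type for a prescribed link. Gajjar et al. [GTX+24] treated the unknown link for $p=2$, using $\tilde O(d\epsilon^{-2}\log^2n)$ queries, with a constant in place of $1+\epsilon$. Li and Tai [LT25] obtained the factor $1+\epsilon$ for a prescribed link and $p\ge1$, and proved that $\epsilon^{-(p\vee2)}$ is then the right dependence on the accuracy. In, Li, Tai and Wu [ILTW26] achieved (1) for all $p\ge1$ with $d^{1\vee p/2}\epsilon^{-(p\vee2)}\operatorname{polylog}(n/\epsilon)$ non-adaptive queries. They also proved a nearly matching lower bound for the ReLU link when $p>2$ and $d\gtrsim\log(d/\epsilon)$.

These lower bounds concern a prescribed link. They do not transfer to (1), because freeing the link changes $\mathsf{OPT}$, $x^*$ and the set of allowed outputs. This leaves open whether $p\vee2$ is the right exponent for (1). Moreover, the analysis of [ILTW26] stops at $p=1$, where its entropy integral begins to diverge, although linear regression has no barrier there.

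### 1.1 Our Results

Throughout, $\epsilon$ is sufficiently small, and
$$s=p\vee2,\qquad \beta=\frac{d+1}{d-1+2p},\qquad \bar\beta=\beta\vee\frac d{d+p}.$$
Note that $\bar\beta=\beta$ exactly when $p(d-1)\le2d$.

**Theorem 1.1** (Theorems 3.3(a) and 4.3(a))**.** *Fix $p>1$, $d\ge1$ and $\nu>0$. Guarantee (1) can be achieved with*
$$O\big(\epsilon^{-(s-1+p\bar\beta/s)-\nu}\operatorname{polylog}n\big)$$
*non-adaptive queries. It requires $\Omega(\epsilon^{-(s-1+p\beta/s)+\nu})$ non-adaptive queries, already for $n=\operatorname{poly}(1/\epsilon)$.*

Since $\bar\beta<1$, this improves on $\epsilon^{-(p\vee2)}$ polynomially for every $p>1$ and every fixed $d$. The two exponents agree for all $d$ when $p\le2$. They also agree for $p\le3$ when $d=3$, for $p\le4$ when $d=2$, and for all $p>1$ when $d=1$.

**Theorem 1.2** (Theorems 3.4 and 4.3(c))**.** *Fix $0<p\le1$. For every $d$, guarantee (1) can be achieved with $O(d\epsilon^{-(2\vee1/p)}\operatorname{polylog}(n/\epsilon))$ non-adaptive queries. It requires $\Omega(d\epsilon^{-(2\vee1/p)})$ of them, already for $n=\operatorname{poly}(d/\epsilon)$. The constants depend only on $p$.*

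The resulting exponents of $1/\epsilon$ in fixed dimension are as follows.

| Range of $p$ | [ILTW26] | Optimal non-adaptive exponent |
|---|---|---|
| $0<p\le\frac12$ | not covered | $1/p$ |
| $\frac12\le p\le1$ | $2$, at $p=1$ only | $2$ |
| $1<p\le2$ | $2$ | $1+\frac{p(d+1)}{2(d-1+2p)}$ |
| $2\le p\le\frac{2d}{d-1}$ | $p$ | $p-1+\frac{d+1}{d-1+2p}$ |

The same proofs apply to the constant-factor guarantee of [GTX+24] (Theorems 3.3(b) and 4.3(b)). For fixed $d$ and $p>1$ with $p(d-1)\le2d$, its optimal non-adaptive exponent is $\beta$. For least squares this is $\frac{d+1}{d+3}$.

We do not close the gap between $\beta$ and $\bar\beta$ when $p(d-1)>2d$, and we do not address adaptive queries or running time. The upper bound in Theorem 1.1 uses that the benchmark ranges over all of $\mathsf{Lip}_1$. By [LT25] it cannot hold for arbitrary subfamilies of links, whereas the bound of [ILTW26] does.

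### 1.2 Technique Overview

**Upper Bound.** We keep the regularized objective of [GTX+24, LT25, ILTW26] and change the sampling probabilities. A Lipschitz link can place a bump on a thin slab. We therefore sample a row more often when some slab through it contains few rows, in the spirit of sensitivity sampling [LS10]. The total cost of these probabilities is bounded through an incidence estimate for points and hyperplanes.

The error $f(Ax)-f^*(Ax^*)$ involves two directions. For each direction we fix its best approximation to $f^*(Ax^*)$, and this splits the error in two. The first part comes from a polynomially long list, and weights based on small cubes control it. The second part ranges over a large class but depends on one direction only, so the slab weights control it. The two parts cost the exponents $\frac d{d+p}$ and $\beta$, respectively.

For $p\le1$, Lewis weights suffice. Measuring links in a relative sup-norm keeps the entropy integral under control down to $p=1/2$.

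**Lower Bound.** We use point sets in which every point is isolated by a slab of width $\delta$, and these slabs fall into parallel classes of size nearly $1/\delta$. One link can then fit independent values on a whole class. A non-adaptive algorithm does not know which class carries the labels, so it must be ready to learn all of them. The point sets extend the planar number-field construction of Pohoata [Poh26], which builds on [HPVZ26]. Repeating rows and adding noise gives the further factor $\epsilon^{1-s}$. The noise consists of random signs or a single spike, as in [MMWY22, LT25, ILTW26].

## 2 Preliminaries

**Notation.** The rows of $A$ are $a_1,\dots,a_n$, and $L(g)=\|g-b\|_p^p$. We write $|\cdot|$ for Euclidean norm and for cardinality, $\operatorname{Lip}(F)$ for the Lipschitz constant, and $\vee,\wedge$ for maximum and minimum. Constants in $\lesssim$ and $\asymp$ may depend on $p$ and $d$ when $p>1$, and only on $p$ when $p\le1$.

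**Convexity at the optimum.**

**Lemma 2.1.** *The vectors $f(Ax)$ form the linear space of all vectors that agree on equal rows and vanish on zero rows. If $p>1$, $g^*=f^*(Ax^*)$, $\xi=b-g^*$ and $h=f(Ax)-g^*$, then*
$$L(g^*+h)-L(g^*)\gtrsim\|h\|_p^s\,(\|\xi\|_p+\|h\|_p)^{p-s}.\tag{2}$$

*Proof.* A generic $x$ gives distinct nonzero values to distinct nonzero rows. After scaling $x$ up, any prescribed values can be interpolated by a function in $\mathsf{Lip}_1$. This proves the first claim.

It follows that the derivative of $L$ at $g^*$ in direction $h$ is zero. Taylor's formula then bounds the left side of (2) below by a constant times $\sum_ih_i^2(|\xi_i|+|h_i|)^{p-2}$. This gives (2) directly for $p\ge2$, and by Hölder's inequality for $p<2$. ∎

**Separated points and hyperplanes.**

**Lemma 2.2.** *Let $0<\delta\le1$. Suppose that points $y_1,\dots,y_N$ in the unit ball of $\mathbb R^d$ and unit vectors $\theta_1,\dots,\theta_N$ satisfy $|\langle y_j-y_i,\theta_i\rangle|\ge\delta$ for all $i\ne j$. Then $N\lesssim_{d,\nu}\delta^{-(d+1)/2-\nu}$ for every $\nu>0$.*

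For $d=2$ this is a theorem of Cohen, Pohoata and Zakharov [CPZ24]. We need it as a tool in every dimension, so Appendix C gives a proof that follows their scheme.

## 3 Upper Bound

Let $p>1$. Since $\bar\beta$ increases with $d$, we may assume that $A$ has full column rank. Change basis so that the columns maximize the determinant among $d$-tuples of $\ell_p$-unit vectors in the column space. Cramer's rule then gives
$$|x|\asymp\|Ax\|_p,\qquad \sum_i|a_i|^p\lesssim1.$$
Let $r_i$ be the least power of two that is at least $|a_i|\vee n^{-1/p}$. Then $\sum_i r_i^p\lesssim1$. Rows with equal $r_i$ form a *shell*, and there are $O(\log 2n)$ shells.

**Algorithm 1** (parameters $\epsilon,\eta,\mu\in(0,1)$).

1. Set $m=\mu^{-p\bar\beta}$, $\rho=m^{-1/d}$, $\delta=m^{-2/(d+1)}$, $\Lambda=\ln\frac{3n}{\eta\mu}$ and $K=(\Lambda^4/\eta)^s$.
2. Cut the shell of radius $r$ by a grid of side $\rho r$. Let $B_i$ be the set of rows in the same shell and grid cube as row $i$.
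3. For unit vectors $\theta$, let $H_i(\theta)=\{j:r_j=r_i,\ |\langle a_j-a_i,\theta\rangle|\le\delta r_i\}$. Set
$$\pi_i=K\Big(m\,r_i^p+\frac1{|B_i|}+\max_\theta\frac1{|H_i(\theta)|}\Big).$$
4. Query each $b_i$ independently with probability $\pi_i\wedge1$. Set $w_i=1/(\pi_i\wedge1)$ if $b_i$ is queried, and $w_i=0$ otherwise.
5. Return a minimizer $(\hat f,\hat x)$ of $\hat L(f(Ax))+\epsilon|x|^p$, where $\hat L(g)=\sum_iw_i|g_i-b_i|^p$.

The definition of $\bar\beta$ ensures that
$$\rho^p\le m\mu^p,\qquad\delta^{p-1}\le m\mu^p.\tag{3}$$

**Lemma 3.1.** *For every $\nu>0$, $\sum_i\pi_i\lesssim_\nu K\Lambda^2m^{1+\nu}$.*

*Proof.* The terms $mr_i^p$ sum to $O(m)$. The terms $1/|B_i|$ sum to $O(\rho^{-d})=O(m)$ in each shell.

For the last term, let $\theta_i$ minimize $|H_i(\theta)|$. Fix a shell and a power of two $D$, and let $I$ be the set of its rows with $D\le|H_i(\theta_i)|<2D$. Join $i,j\in I$ if $j\in H_i(\theta_i)$ or $i\in H_j(\theta_j)$. The average degree is below $4D$, so there is an independent set of size at least $|I|/(4D+1)$. Lemma 2.2, applied to its points $a_i/r_i$, gives $|I|/D\lesssim_\nu m^{1+\nu}$. Sum over the $O(\Lambda^2)$ choices of shell and $D$. ∎

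The main estimate is proved in Appendix A. Its reference pair need not be optimal.

**Theorem 3.2.** *Let $p>1$ and let $\eta$ be smaller than a constant depending on $p$ and $d$. Fix any $(f^*,x^*)\in\mathsf{Lip}_1\times\mathbb R^d$, and put $g^*=f^*(Ax^*)$ and $\xi=b-g^*$. With probability at least $0.99$, every $(f,x)$ satisfies*
$$\big|\hat L(g)-\hat L(g^*)-L(g)+L(g^*)\big|\lesssim\eta\,(\|\xi\|_p+J)^{p-1}J,$$
*where $g=f(Ax)$ and $J=\|g-g^*\|_p+\mu(|x|+|x^*|)$.*

**Theorem 3.3.** *Fix $p>1$, $d\ge1$ and $\nu>0$.*

*(a) Guarantee (1) is achieved with $O(\epsilon^{-(s-1+p\bar\beta/s)-\nu}\operatorname{polylog}n)$ non-adaptive queries.*

*(b) With $O(\epsilon^{-\bar\beta-\nu}\operatorname{polylog}n)$ non-adaptive queries, one obtains cost at most $2L(f^*(Ax^*))+\epsilon\|Ax^*\|_p^p$ with probability $0.9$. Here $(f^*,x^*)$ is any fixed pair, optimal or not.*

*Proof.* Write $\hat g=\hat f(A\hat x)$, $h=\hat g-g^*$, $D=L(\hat g)-L(g^*)$, $R=|\hat x|+|x^*|$ and $\psi(t)=(\|\xi\|_p+t)^{p-1}t$. We have $\psi(t+t')\lesssim\psi(t)+\psi(t')$. So Step 5 and Theorem 3.2 give
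$$D+\epsilon|\hat x|^p\le\epsilon|x^*|^p+C\eta\big(\psi(\|h\|_p)+\psi(\mu R)\big).\tag{4}$$

(a) Take $\mu=\epsilon^{1/s}$ and $\eta=c\mu^{s-1}$, with $c$ a small constant. Then $\eta\psi(\mu R)\le c\epsilon(\|\xi\|_p+R)^p$. If $\|h\|_p\le\mu\|\xi\|_p$, then $\eta\psi(\|h\|_p)\lesssim c\epsilon\|\xi\|_p^p$. Otherwise $\|h\|_p/(\|\xi\|_p+\|h\|_p)\ge\mu/2$, and (2) gives $\eta\psi(\|h\|_p)\lesssim cD$.

For small $c$, the left side of (4) absorbs the terms in $D$ and $|\hat x|^p$. This leaves $D\lesssim\epsilon(\mathsf{OPT}+\|Ax^*\|_p^p)$. Here $K\asymp\epsilon^{1-s}\Lambda^{4s}$ and $m=\epsilon^{-p\bar\beta/s}$.

(b) Take $\mu=\epsilon^{1/p}$ and $\eta=c$. Since $\|h\|_p^p\lesssim L(\hat g)+L(g^*)$, the last term of (4) is $O(c)\cdot(L(\hat g)+L(g^*)+\epsilon R^p)$. Hence $L(\hat g)\le2L(g^*)+2\epsilon|x^*|^p$. Here $K\asymp\Lambda^{4s}$ and $m=\epsilon^{-\bar\beta}$.

In both cases, rescale $\epsilon$ by a constant and apply Lemma 3.1. To make the query bound hold in the worst case, abort if the sample exceeds $100$ times its expected size. ∎

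The range $p\le1$ is treated in Appendix B. The case $p=1$ is due to [ILTW26].

**Theorem 3.4.** *For fixed $0<p\le1$ and all $d$, guarantee (1) is achieved with $O(d\epsilon^{-(2\vee1/p)}\operatorname{polylog}(n/\epsilon))$ non-adaptive queries.*

## 4 Lower Bound

**Basic Setup.** An *$(N,k,\delta)$-configuration* is a set $P$ of $N$ nonzero points in the unit ball, split into classes of size $k$. Each class has a unit *normal* $\theta$ such that
$$|\langle a'-a,\theta\rangle|\ge\delta\quad\text{for all $a$ in the class and all }a'\in(P\cup\{0\})\setminus\{a\}.$$
Let $Z$ be the maximum of $\sum_{a\in P}|\langle a,\theta\rangle|^p$ over these normals. Then $Z\le N$.

**Lemma 4.1.** *Fix integers $d\ge1$ and $\kappa\ge2$. For all small $\delta$ there is a configuration in $\mathbb R^d$ with $k\asymp\delta^{-1+1/\kappa}$ and $N/k\asymp\delta^{-(d-1)/2}$. The constants depend on $d$ and $\kappa$.*

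*Proof.* We follow [Poh26], with a sum of squares in place of one square. Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of degree $\kappa$, and let $M$ be large.

Let $u$ range over the vectors in $\mathcal O^{d-1}$ whose entries have all conjugates in $[-M,M]$. Let $z$ range over the elements of $\mathcal O$ of trace zero with all conjugates in $[-M^2,M^2]$. Counting lattice points gives $\asymp M^{\kappa(d-1)}$ choices of $u$ and $\asymp M^{2(\kappa-1)}$ choices of $z$. Put
$$a_{u,z}=\Big(\frac uM,\ \frac{u\cdot u+z-1}{M^2}\Big),\qquad\theta_u=\Big(-\frac{2u}M,\ 1\Big).$$
Points with the same $u$ form a class. The origin is given by the same formula with $(u,z)=(0,1)$. We have
$$M^2\langle a_{u',z'}-a_{u,z},\theta_u\rangle=(u'-u)\cdot(u'-u)+z'-z\in\mathcal O.$$
If $u'\ne u$ or $z'=1$, this element has positive trace, because the field is totally real. Otherwise it equals $z'-z$. So it is nonzero whenever $(u',z')\ne(u,z)$.

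Its conjugates are all $O(M^2)$, and their product is a nonzero integer. Its absolute value is therefore $\gtrsim M^{-2(\kappa-1)}$. Scaling the points and normals by bounded factors gives a configuration with $\delta\asymp M^{-2\kappa}$. ∎

Each point will be repeated $\ell$ times. For labels $u\in\mathbb R^\ell$ write $\Phi_u(t)=\sum_j|u_j-t|^p$. An *$(\ell,V,G)$-gadget* is a distribution on $u$ with the following properties, where $c_0>0$ is an absolute constant.

- **(G1)** $\min\Phi_u\le V$ always.
- **(G2)** With probability at least $1-\frac1{10k}$, $\Phi_u$ has a minimizer in $[-\delta,\delta]$.
- **(G3)** For each set $T$ of at most $\ell/2$ coordinates, with probability at least $1/2$ over $u_T$, every $t$ satisfies $\Pr[\Phi_u(t)\ge\min\Phi_u+G\mid u_T]\ge c_0$.

**Lemma 4.2.** *There are constants $k_0,c_1>0$, depending only on $p$, with the following property. Suppose that a configuration and a gadget satisfy*
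$$k\ge k_0,\qquad\gamma V\le c_1G,\qquad\epsilon\ell Z\le c_1kG.\tag{5}$$
*Then reaching cost $(1+\gamma)\mathsf{OPT}+\epsilon\|Ax^*\|_p^p$ with probability $0.9$ requires more than $N\ell/40$ non-adaptive queries on some matrix with $N\ell$ rows.*

*Proof.* Let $A$ contain $\ell$ copies of each point. Choose a class uniformly at random, with normal $\theta$. Label the copies of its points by independent draws from the gadget, and give all other rows label $0$.

By (G2), with probability at least $0.9$ all $k$ draws have minimizers in $[-\delta,\delta]$. Take $x=2\theta$, and prescribe these minimizers on the class and $0$ on all other points and the origin. By separation, a link in $\mathsf{Lip}_1$ interpolates these values. The resulting pair is optimal. Hence $\mathsf{OPT}\le kV$ and $\|Ax^*\|_p^p\le2^p\ell Z$, and the allowed excess over $\mathsf{OPT}$ is at most $(1+2^p)c_1kG$.

By averaging, it suffices to consider a deterministic algorithm with a fixed set of at most $N\ell/40$ queries. With probability at least $0.9$, the chosen class receives at most $k\ell/4$ of them. Then at least $k/2$ of its points receive at most $\ell/2$ queries each.

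For large $k_0$, with probability at least $0.95$ the event in (G3) holds at $k/8$ or more of these points. Condition on all observed labels. The output is now fixed and the draws remain independent. So, with probability at least $0.95$, at least $c_0k/16$ points have excess at least $G$. No point has negative excess. If $(1+2^p)c_1<c_0/16$, the algorithm fails with probability at least $0.7$. ∎

**The sign gadget ($0<p\le2$, $\ell\ge16$).** The entries of $u$ are independent and uniform on $\{\pm\sigma\}$. Let $\zeta$ be the mean of their signs. Then
$$\Phi_u(\sigma\tau)=\ell\sigma^p\Big[\tfrac{1+\zeta}2|1-\tau|^p+\tfrac{1-\zeta}2|1+\tau|^p\Big],$$
and we may take $V=\ell\sigma^p$. If $\tau\zeta\le0$, the bracket is at least $\frac12(|1-\tau|^p+|1+\tau|^p)\ge 2^{p-1}\wedge1$.

By Chebyshev's inequality, the signs in $T$ have sum in $[-\sqrt\ell,\sqrt\ell]$ with probability at least $1/2$. The other signs have sum at least $2\sqrt\ell$ with probability at least $c_0$, and likewise sum at most $-2\sqrt\ell$. On the first event, therefore, every fixed $\tau$ has $\tau\zeta\le0$ and $|\zeta|\ge\ell^{-1/2}$ with conditional probability at least $c_0$.

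- For $p\le1$, the bracket has minimum $2^{p-1}(1-|\zeta|)$, attained at $\tau=1$ or $\tau=-1$. We take $\sigma=\delta$ and $G=2^{p-1}\sqrt\ell\,\delta^p$.
- For $1<p\le2$, the bracket is $1-p\zeta\tau+O(\tau^2)$ near $0$. Its minimum is thus $1-\Omega(\zeta^2)$, and we may take $G\asymp\sigma^p$. The minimizer is $\tau=\tanh\frac{\operatorname{artanh}\zeta}{p-1}$, which satisfies $|\tau|\le\frac{|\zeta|}{p-1}$. Hoeffding's inequality gives (G2) with $\sigma\asymp\delta\sqrt{\ell/\ln k}$.

**The spike gadget ($p\ge2$).** With probability $1/2$ let $u=0$. Otherwise let one uniformly random entry equal $\delta(1+(\ell-1)^{1/(p-1)})$, and let the rest be $0$. The minimizer is $0$ in the first case and $\delta$ in the second. We may take $V\asymp\ell^{p/(p-1)}\delta^p$.

The event $u_T=0$ has probability at least $3/4$. Given this event, each case has probability at least $1/3$. Every $t$ is at distance at least $\delta/2$ from one of the two minimizers, so (2) gives (G3) with $G\asymp\ell\delta^p$.

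**Theorem 4.3.** *The following bounds hold for non-adaptive algorithms, on matrices with $\operatorname{poly}(d/\epsilon)$ rows.*

*(a) For fixed $p>1$, $d$ and $\nu>0$, guarantee (1) requires $\Omega(\epsilon^{-(s-1+p\beta/s)+\nu})$ queries.*

*(b) For fixed $p>1$, $d$ and $\nu>0$, and any $C\ge1$, cost $C\cdot\mathsf{OPT}+\epsilon\|Ax^*\|_p^p$ requires $\Omega(\epsilon^{-\beta+\nu})$ queries.*

*(c) For fixed $0<p\le1$ and all $d$, guarantee (1) requires $\Omega(d\epsilon^{-(2\vee1/p)})$ queries.*

*Proof.* (a) Apply Lemma 4.1 with $\delta^{p+(d-1)/2}=\epsilon^{p/s}\ln^2(1/\epsilon)$. Take $\gamma=\epsilon$ and $\ell=\lfloor c\epsilon^{1-s}\rfloor$. Use the sign gadget if $p\le2$ and the spike gadget otherwise.

In both cases $V/G\asymp\ell^{1/(s-1)}$, so the second condition of (5) holds for small $c$. For the third it suffices that $N/k=o(\delta^p(\epsilon\ln k)^{-p/2})$ when $p\le2$, and that $N/k=o(\delta^p/\epsilon)$ when $p>2$. Both follow from the choice of $\delta$. Lemma 4.2 gives the bound
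$$\Omega(N\ell)=\Omega\big(\epsilon^{1-s}\delta^{-(d+1)/2+1/\kappa}\big),$$
and the claim follows for $\kappa$ large in terms of $\nu$.

(b) Take $\ell=1$ and $u$ uniform on $\{\pm\delta\}$. This is a gadget with $V=0$ and $G=\delta^p$. Apply Lemmas 4.1 and 4.2 with $\delta^{p+(d-1)/2}=\epsilon\ln(1/\epsilon)$.

(c) Take $P=\{(j/k)e_l:j\in[k],\ l\in[d]\}$, with one class for each axis. Then $N=dk$, $\delta=1/k$ and $Z\le k$. With the sign gadget and $\gamma=\epsilon$, condition (5) holds when $k\ge k_0$ and $\epsilon\sqrt\ell\,k^p$ is a small constant. Choose either $k=\lceil k_0\rceil$ and $\ell\asymp\epsilon^{-2}$, or $\ell=16$ and $k\asymp\epsilon^{-1/p}$. ∎

## A Main Error Bound for the Upper Bound

This appendix proves Theorem 3.2. Put $q=s/(s-1)$, $W_i=1+w_i$ and $\|z\|_W^p=\sum_iW_i|z_i|^p$. Define
$$\Delta_y(z)=\sum_i(w_i-1)\big(|y_i-z_i|^p-|y_i|^p\big).$$
The quantity to bound is $\Delta_\xi(g-g^*)$. By Markov's inequality, with probability at least $0.995$,
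$$\sum_iW_i\lesssim n,\qquad\|\xi\|_W\lesssim\|\xi\|_p,\qquad\sum_iW_ir_i^p\lesssim1.\tag{6}$$

**Lemma A.1.** *Fix a family of $e^{O(\Lambda)}$ linearly ordered subsets of $[n]$. Outside an event of probability $0.005$, (6) implies the following.*

*Let $\mathcal C$ be a partition of $[n]$ into sets of the family, and let $c\in\mathbb R^n$ be monotone along each part. Suppose that vectors $y,z,t$ satisfy $|c_i|\lesssim(|y_i|+|z_i|)^{p-1}t_i$ and $0\le t_i\le|z_i|$ for all $i$. Then*
$$\Big|\sum_i(w_i-1)c_i\Big|\lesssim\Lambda^3(\|y\|_W+\|z\|_W)^{p-1}\|z\|_W^{1-p/s}\Big(\sum_{C\in\mathcal C}\max_{i\in C}\frac{t_i^p}{\pi_i}\Big)^{1/s}.$$

*Proof.* Rows with $\pi_i\ge1$ contribute nothing. Since $\pi_i\ge1/n$, the others fall into $O(\Lambda)$ classes of the form $\pi\le\pi_i<2\pi$.

Let $T$ be the intersection of one class with an initial or final segment of a set in the family, and write $W(T)=\sum_{i\in T}W_i$. By Bernstein's inequality and a union bound, with probability at least $0.995$ all such $T$ satisfy
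$$\Big|\sum_{i\in T}(w_i-1)\Big|\lesssim\sqrt{\Lambda|T|/\pi}+\Lambda/\pi.$$
Both the left side and $|T|$ are at most $W(T)$. Since $s\ge2$, comparing $\Lambda/\pi$ with $W(T)$ shows that the left side is $\lesssim(\Lambda/\pi)^{1/s}W(T)^{1/q}$.

Restrict to one part $C$ and one class. The sets $\{c_i>u\}$ and $\{c_i<-u\}$ are sets $T$ as above, and we integrate the last bound over $u>0$. The quantity $W(\{|c_i|>u\})$ is either zero or lies in $[1,O(n)]$. By Chebyshev's inequality, the values of $u$ for which it lies in $[2^j,2^{j+1})$ contribute at most $2(\sum W_i|c_i|^q)^{1/q}$ to $\int W(\{|c_i|>u\})^{1/q}du$. Summing over $j$ and over the classes gives
$$\Big|\sum_{i\in C}(w_i-1)c_i\Big|\lesssim\Lambda^3\Big(\sum_{i\in C}W_i\big(|c_i|\pi_i^{-1/s}\big)^q\Big)^{1/q}.$$
Now use
$$|c_i|\pi_i^{-1/s}\lesssim(|y_i|+|z_i|)^{p-1}|z_i|^{1-p/s}(t_i^p/\pi_i)^{1/s}.$$
Apply Hölder's inequality over the parts and then over the rows, noting that $(p-p/s)q=p$. ∎

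*Proof of Theorem 3.2.* Let $\Theta$ be an $\eta\mu$-net of the unit sphere, of size $e^{O(\Lambda)}$. For $\theta\in\Theta$, let $F_\theta$ minimize
$$J_\theta(F)=\|F(A\theta)-g^*\|_p+\mu(\operatorname{Lip}(F)+|x^*|)$$
over Lipschitz functions with $F(0)=0$. A minimizer exists by compactness. Put $h^\theta=F_\theta(A\theta)-g^*$. None of these depends on the sample.

We apply Lemma A.1 to the following ordered sets, for each $\theta\in\Theta$:

- the set $[n]$, ordered by $|y_i-h_i^\theta|^p-|y_i|^p$, for $y=0$ and for $y=\xi$;
- each set of rows in one shell with $\langle a_i,\theta\rangle$ in an interval, ordered by $\xi_i-h_i^\theta$.

There are $O(n^2)$ such sets for each $\theta$.

Fix $\theta\in\Theta$ and a Lipschitz $F$ with $F(0)=0$. Write $J'=J_\theta(F)$, $E=F-F_\theta$ and $e=E(A\theta)$. Minimality of $F_\theta$ gives $J_\theta(F_\theta)\le J'$ and $\|e\|_p+\mu\operatorname{Lip}(E)\le2J'$. We claim that
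$$|\Delta_y(z)|\lesssim\eta\,(\|y\|_W+\|z\|_W)^{p-1}(\|z\|_W+J')\tag{7}$$
in the following two cases.

**Case 1: $z=h^\theta$ and $y\in\{0,\xi\}$.** As a function of the row, $h^\theta$ is $(J'/\mu)$-Lipschitz. Averaging over $B_i$ and using (3) gives
$$|h_i^\theta|^p\lesssim\frac{\|h^\theta\|_p^p}{|B_i|}+\Big(\frac{\rho r_iJ'}\mu\Big)^p\lesssim\frac{\pi_i}K\,J'^p.$$
Lemma A.1, with the one-part partition and $t_i=|h_i^\theta|$, gives (7).

**Case 2: $z=e$ and $y\in\{0,\xi-h^\theta\}$.** For the shell of radius $r$ and each level $j\ge0$, cut the line into grid intervals of length $2^{-j}\delta r$. A *cell* consists of the rows of the shell whose values $\langle a_i,\theta\rangle$ lie in one such interval $I$.

Let $I^+$ be the closed union of $I$ and its two neighbours. For rows $i$ of the cell, let $e_i^{(j)}$ be the value of $E$ on $I^+$ of least modulus. Put $e^{(-1)}=0$. By continuity, $e_i^{(j)}$ lies between $0$ and $e_i$. Also $|e_i^{(j)}-e_i|\le2^{1-j}\delta r_i\operatorname{Lip}(E)$.

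Thus $\Delta_y(e)$ is the sum over $j\ge0$ of $\sum_i(w_i-1)c_i$, where
$$c_i=|y_i-e_i^{(j)}|^p-|y_i-e_i^{(j-1)}|^p.$$
Both $e^{(j)}$ and $e^{(j-1)}$ are constant on a cell of level $j$. By convexity, $c_i$ is monotone in $y_i$ on that cell. So Lemma A.1 applies with $t_i=|e_i^{(j)}-e_i^{(j-1)}|$. Let $\Sigma_j$ be the sum of $\max_i t_i^p/\pi_i$ over the cells of level $j$.

At level $0$, every row $l\in H_i(\theta)$ projects into $I^+$, so $|e_l|\ge t_i$. Since $\pi_i\ge K/|H_i(\theta)|$, the ratio $t_i^p/\pi_i$ is at most $K^{-1}\sum_l|e_l|^p$, summed over the rows of the shell that project into $I^+$. The intervals $I^+$ have bounded overlap, so $\Sigma_0\lesssim\|e\|_p^p/K$.

At level $j\ge1$ there are $O(\Lambda2^j/\delta)$ cells. Using $\pi_i\ge Kmr_i^p$ and (3),
$$\Sigma_j\lesssim\frac{\Lambda(2^{-j}\delta)^{p-1}\operatorname{Lip}(E)^p}{Km}\lesssim2^{-j(p-1)}\frac{\Lambda J'^p}K.$$
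Since $p>1$, the bounds from Lemma A.1 sum geometrically. This gives (7).

**Conclusion.** We have $\|z\|_W^p=2\|z\|_p^p+\Delta_0(z)$. For small $\eta$, (7) with $y=0$ therefore gives $\|h^\theta\|_W\lesssim J'$ and $\|e\|_W\lesssim J'$. The vector $h'=F(A\theta)-g^*$ satisfies
$$\Delta_\xi(h')=\Delta_\xi(h^\theta)+\Delta_{\xi-h^\theta}(e).$$
So (6) and (7) give $|\Delta_\xi(h')|\lesssim\eta(\|\xi\|_p+J')^{p-1}J'$.

Given $(f,x)$, take $F(t)=f(|x|t)$ and $\theta\in\Theta$ with $\big|x-|x|\theta\big|\le\eta\mu|x|$. For $h=g-g^*$ we have $|h_i-h_i'|\le\eta\mu|x|r_i$. By (6), $\|h-h'\|_W\lesssim\eta J$, and hence $J'\lesssim J$. Hölder's inequality gives
$$|\Delta_\xi(h)-\Delta_\xi(h')|\lesssim(\|\xi\|_p+J)^{p-1}\eta J,$$
which completes the proof. ∎

## B The Case $0<p\le1$

This appendix proves Theorem 3.4. Discard zero rows and assume full column rank. We use the existence of Lewis weights in the following form (see [SZ01] for $p<1$). After a change of basis, $a_i=\lambda_i^{1/p}v_i$, where $\lambda$ is a probability vector, $\sum_i\lambda_iv_iv_i^\top=I$ and $|v_i|^2=d$.

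Put $\omega=2\vee\frac1p$ and $\Lambda=\ln(3n/\eta)$. Query $Q=\lceil d\Lambda^3\eta^{-\omega}\rceil$ independent indices $i_1,\dots,i_Q$ drawn from $\lambda$. Minimize $\hat L(f(Ax))+\epsilon\|Ax\|_p^p$, where $\hat L(g)=\frac1Q\sum_j|g_{i_j}-b_{i_j}|^p/\lambda_{i_j}$. Let
$$X=\{x:\|Ax\|_p\le1\},\qquad\Psi=\sup_{f\in\mathsf{Lip}_1,\,x\in X}\big|(\hat L-L)(f(Ax))-(\hat L-L)(0)\big|.$$

**Lemma B.1.** *For small $\eta$ and every $b$, $\mathbb E\Psi\lesssim\eta$.*

*Proof.* The summands $\phi_i(t)=(|t-b_i|^p-|b_i|^p)/\lambda_i$ satisfy $|\phi_i(t)-\phi_i(t')|\le|t-t'|^p/\lambda_i$. Write
$$\|x\|_*=\max_i|\langle v_i,x\rangle|,\qquad Y=\sup_{x\in X}\frac1Q\sum_j|\langle v_{i_j},x\rangle|^p.$$

*Covering the weight vectors* (as in [BLM89, SZ01]). We have $|x|^2\le\|x\|_*^{2-p}\|Ax\|_p^p$ and $\|x\|_*^2\le d|x|^2$. Hence $\|x\|_*^p\le d$ on $X$. Also, a subset of $X$ with $*$-diameter $2t$ has Euclidean diameter $O(t^{1-p/2})$.

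By the dual Sudakov inequality, a Euclidean ball of radius $R$ is covered by $\exp(O(R^2d\Lambda/t^2))$ sets of $*$-diameter $t$. Halving diameters repeatedly shows that the log-covering number of $X$ at $*$-radius $t$ is $O(d\Lambda/t^p)$.

*Covering the links.* Only values on $[-1,1]$ matter. Let $\tau_0=(\eta/n)^{1/p}$, and replace $f(t)$ by $f(\operatorname{sgn}(t)(|t|-\tau_0)_+)$. This changes $\mathbb E\Psi$ by at most $2\eta$, and the new links vanish on $[-\tau_0,\tau_0]$.

Give these links the metric $\sup_{0<|t|\le1}|f(t)-f'(t)|/|t|$. Their log-covering number at radius $\tau\le1$ is $O(\Lambda/\tau)$, by the standard $O(1/\tau)$ bound on each of $O(\Lambda)$ dyadic intervals. (A discretization that is finer near zero also appears in [GTX+24].) Restrict to a net of radius $\eta^{1/p}$. This changes $\Psi$ by at most $\eta(1+Y)$.

*Chaining.* Symmetrize and condition on the sample. Consider the empirical $L_2$ metric on the functions $i\mapsto\phi_i(f(\langle a_i,x\rangle))$. Moving $x$ by $t$ in $\|\cdot\|_*$ costs at most $\sqrt{2Yt^p}$. Moving $f$ by $\tau$ costs at most $\tau^p\sqrt{dY}$. So for $u\le1$ the log-covering number at radius $u\sqrt{dY}$ is $O(\Lambda u^{-2}+\Lambda(u\vee\eta)^{-1/p})$.

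Dudley's integral, truncated at $u=\eta/\sqrt d$, bounds the Rademacher average by a constant times
$$\eta\sqrt Y+\sqrt{dY/Q}\;\Lambda^{3/2}\eta^{1-\omega/2}\le2\eta\sqrt Y.$$
Thus $\mathbb E\Psi\lesssim\eta(1+\mathbb EY)$. When $b=0$, the identity link shows that $Y\le1+\Psi$. Since $Y$ does not depend on $b$, this gives $\mathbb EY\le2$ for small $\eta$. ∎

*Proof of Theorem 3.4.* Put $R_j=2^j(\mathsf{OPT}+\|Ax^*\|_p^p)$. With probability at least $0.99$ we have $\hat L(f^*(Ax^*))\le100\,\mathsf{OPT}$, and then $\|A\hat x\|_p^p\le100R_0/\epsilon$. The case $R_0=0$ is now trivial.

The class $\mathsf{Lip}_1$ is invariant under $f\mapsto f(c\,\cdot)/c$, so Lemma B.1 applies at every scale. Take $\eta=c\epsilon/\ln(1/\epsilon)$ with $c$ small. By Markov's inequality, with probability at least $0.99$ the supremum over $\|Ax\|_p^p\le R_j$ is at most $\epsilon R_j/4$ for all $0\le j\le\lceil\log_2(100/\epsilon)\rceil$.

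Take the least $j$ with $R_j\ge\|A\hat x\|_p^p$, so that $R_j\le R_0+2\|A\hat x\|_p^p$. The choice of $(\hat f,\hat x)$ gives
$$L(\hat f(A\hat x))+\epsilon\|A\hat x\|_p^p\le\mathsf{OPT}+\epsilon\|Ax^*\|_p^p+\epsilon R_j/2.$$
The terms in $\hat x$ cancel, and (1) follows after rescaling $\epsilon$. ∎

## C Missing Proof of Lemma 2.2

Notation here is local to this appendix. The plan is that of [CPZ24]: rescale phase-space cells, record their masses in a Lipschitz function, and compare an initial incidence estimate with a high-low inequality. The high-low method goes back to Roth and to [GSW19]. To select the cell we use the next lemma, whose proof borrows the idea of a nearly maximal derivative from [Pre90].

For a function $G$ of two variables, write $\mathbf 1=(1,1)$ and
$$D_t(z)=G(z+te_1)+G(z+te_2)-2G(z).$$

**Lemma C.1.** *Let $G:[0,\infty)^2\to[0,\infty)$ be Lipschitz with $G(0)=0$, and let $0<\eta\le1/2$. There are $z\in[0,\infty)^2$ and $t_0>0$ such that*

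*(i) $G(z+t_0e_1)+G(z+t_0e_2)-G(z)-G(z+t_0\mathbf 1)\le\eta t_0$;*

*(ii) $D_t(z)\ge-\eta(t\vee t_0)$ for all $t\ge0$.*

*Proof.* Extend $G$ to the plane by $G(z_+)+(\operatorname{Lip}(G)+1)\|z_-\|_1$, where $z_\pm$ are the positive and negative parts. Let $L\ge1$ be the Lipschitz constant of the extension, and put $K=L^2/\eta$.

Call $(z,\lambda)$ *admissible* if
$$\inf_{t>0}\frac{D_t(z)}t>-\eta,\qquad G(z+y)\ge G(z)+\lambda\cdot y-o(|y|)\ \text{ as }y\to0,\qquad|\lambda+K\mathbf 1|\ge\sqrt2K.$$
The pair $(0,0)$ is admissible. The second condition gives $|\lambda|\le L$, and the third then gives $\lambda\cdot\mathbf 1\ge-\eta/2$. This forces $z\in[0,\infty)^2$, because elsewhere the second condition gives $\lambda\cdot\mathbf 1\le-1$.

Fix $r>0$ small in terms of $L$ and $\eta$, and put $c=2Kr^2$. Choose an admissible pair for which $\xi=\lambda+K\mathbf 1$ has $|\xi|+c$ larger than the supremum of $|\lambda'+K\mathbf 1|$ over all admissible pairs. Put
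$$e=\xi/|\xi|,\qquad E(y)=G(z+y)-G(z)-\lambda\cdot y.$$
Then $e$ has positive entries, $|\xi|\le2K$, and $E(y)\ge-o(|y|)$. Below, $\rho>0$ is sufficiently small.

*Claim 1.* Let $w$ be a fixed positive multiple of $\rho$. If $|y|\le6\rho$ and $E(y)\le\eta w/8$, then $\inf_{t\ge0}D_t(z+y)/(t\vee w)>-\eta$.

For $t\le\sqrt\rho$ we have
$$D_t(z+y)=t\,\lambda\cdot\mathbf 1+E(y+te_1)+E(y+te_2)-2E(y)\ge-\tfrac{\eta t}2-o(\rho+t)-\tfrac{\eta w}4.$$
For $t\ge\sqrt\rho$ we have $D_t(z+y)/t\ge D_t(z)/t-24L\sqrt\rho$. These two bounds prove the claim.

*Claim 2.* If $|y_1-\rho e|\le r\rho$, then $E(y_1)\le\eta r\rho/8$.

Suppose not. Let $y_*$ minimize
$$F(y)=E(y)+\xi\cdot(y-y_1)+(|\xi|+c)|y-y_1|$$
over $|y|\le6\rho$. Since $|y_1|-e\cdot y_1\le r^2\rho$, we have $F(0)\le3c\rho$. Also $F(y)\ge E(y)+c|y-y_1|$. Hence $E(y_*)\le3c\rho$ and $|y_*|\le5\rho$. As $E$ is $2L$-Lipschitz and $r$ is small,
$$|y_*-y_1|\ge\ell:=\frac{\eta r\rho}{32L}.$$

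Put $\lambda'=(|\xi|+c)\frac{y_1-y_*}{|y_1-y_*|}-K\mathbf 1$. Minimality of $y_*$ and the inequality $|y+h|\le|y|+\frac{y\cdot h}{|y|}+\frac{|h|^2}{2|y|}$ give
$$G(z+y_*+h)\ge G(z+y_*)+\lambda'\cdot h-2K|h|^2/\ell\qquad(|h|\le\rho).$$
So $(z+y_*,\lambda')$ meets the last two conditions of admissibility, and $\lambda'\cdot\mathbf 1\ge-\eta/2$.

For $t\le w:=\eta\ell/(16K)$, the last display gives $D_t(z+y_*)\ge-\frac34\eta t$. For $t\ge w$, Claim 1 applies: $c$ has order $r^2$ and $w/\rho$ has order $r$, so $3c\rho\le\eta w/8$. The pair is therefore admissible. But $|\lambda'+K\mathbf 1|=|\xi|+c$, which contradicts the choice of $\xi$.

Finally take the point $z+\rho e$ and $t_0=r\rho$. Claim 2 and $E(y)\ge-o(|y|)$ give (i). Claim 1 with $w=t_0$ gives (ii). ∎

**Flags and cells.** Lemma 2.2 is trivial for $d=1$, so let $d\ge2$. After discarding all but a $1/d$ fraction of the pairs and permuting coordinates, the last coordinate of each $\theta_i$ is the largest in modulus. Record a point $(u,c)$ and the slope $v$ of its hyperplane as a *flag* $\omega=(u,c,v)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{d-1}$. Put
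$$\Delta(\omega',\omega)=c'-c-v\cdot(u'-u).$$
We obtain a bounded set $X$ of flags that is *$\delta$-separated*: $|\Delta|\ge\delta$ for distinct flags.

Let $z=(a,b)\in\mathbb Z_{\ge0}^2$. A set has *shape $z$* if any two of its flags satisfy
$$|u-u'|\lesssim2^{-a},\qquad|v-v'|\lesssim2^{-b},\qquad|\Delta|\lesssim2^{-a-b}.$$
A *$z$-cell* is specified by a dyadic cube of side $2^{-a}$ for $u$, a dyadic cube of side $2^{-b}$ with corner $v_0$ for $v$, and a dyadic interval of length $2^{-a-b}$ for $c-v_0\cdot u$. The $z$-cells partition the space of flags. The identity
$$\Delta(\omega',\omega)=(c'-v_0\cdot u')-(c-v_0\cdot u)-(v-v_0)\cdot(u'-u)$$
gives three facts.

- Each $z$-cell has shape $z$, and each set of shape $z$ meets $O(1)$ $z$-cells.
- Changing $z$ one step at a time, each $z$-cell meets at most $2^{C|z-z'|}$ $z'$-cells.
- Translating and scaling the coordinates $(u,\ c-v_0\cdot u,\ v)$ maps a $z$-cell onto the unit box $[0,1)^{2d-1}$ and multiplies $\Delta$ by $2^{a+b}$. Sets of shape $z+y$ correspond to sets of shape $y$.

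In the unit box, a *point cube* of side $2^{-k}$ restricts $(u,c)$ to a dyadic cube. A *hyperplane cube* does the same for $(v,\ c-v\cdot u)$. These sets have shapes $(k,0)$ and $(0,k)$, respectively. Conversely, a set of either shape meets $O(1)$ cubes of the corresponding kind.

**Lemma C.2** (High-low inequality)**.** *Let $\lambda$ be a probability measure on the unit box. Let $M_P(k)$ and $M_H(k)$ be the largest masses of a point cube and of a hyperplane cube of side $2^{-k}$, where $k\ge0$. Suppose that $\hat\psi$ is supported in $\{\frac12\le|\tau|\le2\}$ and has bounded derivatives of each order. Then*
$$\Big|\iint2^k\psi(2^k\Delta)\,d\lambda\,d\lambda\Big|\lesssim\mathcal E_k:=2^{k(d+1)/2}\sqrt{M_P(k)M_H(k)}.$$

*Proof.* For each dyadic cube $V$ of slopes of side $2^{-k}$, and for $y=(u',c')\in\mathbb R^d$, put
$$F_V(y)=\int_{v\in V}2^k\psi\big(2^k(c'-c-v\cdot(u'-u))\big)\,d\lambda(\omega),\qquad F=\sum_VF_V.$$
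Fix a Schwartz function $\zeta$ with compact Fourier support and $\zeta\ge1$ on the unit cube.

Summing over hyperplane cubes gives $|F_V(y)|\lesssim2^k(1+|y|)M_H(k)$. Integrating first in $c'$ gives $\int(1+|y|)\zeta^2|F_V|\,dy\lesssim\lambda\{v\in V\}$.

The Fourier transform of $\zeta F_V$ is supported within $O(1)$ of $\{\tau(-v,1):v\in V,\ |\tau|\asymp2^k\}$. These supports have bounded overlap, so
$$\|\zeta F\|_2^2\lesssim\sum_V\|\zeta F_V\|_2^2\lesssim2^kM_H(k).$$
Since $\zeta F$ has frequencies $O(2^k)$, the sum of $\sup|\zeta F|^2$ over dyadic cubes of side $2^{-k}$ is $\lesssim2^{kd}\|\zeta F\|_2^2$. Hence $\int|F|^2d\lambda\lesssim\mathcal E_k^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 2.2.* Let $0<\nu\le1$ and $\alpha=\frac{d+1}2+\nu$. Suppose for contradiction that $|X|\delta^\alpha\to\infty$ along a sequence of $\delta$-separated sets.

**Step 1: non-concentration.** Among $(a,b)$-cells $R$ with $2^{-a-b}\ge\delta$, choose one maximizing $|X\cap R|\,2^{\alpha(a+b)}$. Replace $X$ by the rescaling of $X\cap R$, and replace $\delta$ by $2^{a+b}\delta$. We still have $|X|\delta^\alpha\to\infty$. Since $|X|\lesssim\delta^{-d}$, we also have $\delta\to0$. By maximality, the uniform probability measure $\mu$ on $X$ satisfies
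$$\mu(S)\lesssim2^{-\alpha(a+b)}\quad\text{for every $S$ of shape $(a,b)$ with }2^{-a-b}\ge\delta/2.\tag{8}$$

**Step 2: a limiting profile.** For $j\to\infty$, put $T=j^5$ and choose a set in the sequence with $\delta\le2^{-2jT}$. For $z$ in the grid $\Gamma=\{0,\frac1j,\dots,j\}^2$, let $2^{-Tg_\omega(z)}$ be the mass of the $Tz$-cell containing $\omega$. Note that $g_\omega(0)=0$.

For distinct $z,z'\in\Gamma$, the flags with $g_\omega(z)>g_\omega(z')+(C+1)|z-z'|$ have mass at most $2^{-T/j}$. Indeed, each $Tz'$-cell meets at most $2^{CT|z-z'|}$ $Tz$-cells. So $g_\omega$ is $(C+1)$-Lipschitz on $\Gamma$ for at least half of the flags.

For these flags, the vector $(\lfloor Tg_\omega(z)\rfloor)_{z\in\Gamma}$ takes $2^{O(j^4\log j)}=2^{o(T)}$ values. It is therefore constant on a set $Y\subseteq X$ with $\mu(Y)=2^{-o(T)}$. Along a subsequence, the profiles on $Y$ converge locally uniformly to a Lipschitz function $g$ on $[0,\infty)^2$. We have $g(0)=0$, and (8) gives $g(a,b)\ge\alpha(a+b)$.

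Rounding $Tz$ where necessary, the following hold uniformly for bounded $z$:

- each set of shape $Tz$ meets $Y$ in mass at most $2^{-Tg(z)+o(T)}$;
- $Y$ meets at most $2^{Tg(z)+o(T)}$ $Tz$-cells.

**Step 3: choosing a cell.** Apply Lemma C.1 to $G(a,b)=g(a,b)-\alpha(a+b)$ with $\eta=\nu/2$, obtaining $z$ and $t_0$. For a $Tz$-cell $R$ meeting $Y$, let $n_i(R)$ count the $T(z+t_0e_i)$-cells that meet $Y\cap R$. The quantities
$$2^{-Tg(z)}+\sum_{i=1,2}n_i(R)\,2^{-Tg(z+t_0e_i)}$$
sum over $R$ to at most $2^{o(T)}$. So for some $R$ this quantity is at most $2^{o(T)}\mu(Y\cap R)$. For that cell,
$$\mu(Y\cap R)=2^{-Tg(z)+o(T)},\qquad n_i(R)\le2^{T(g(z+t_0e_i)-g(z))+o(T)}.$$

Rescale $R$ to the unit box, and let $\lambda$ be uniform on the image of $Y\cap R$. This image is still $\delta$-separated. Put $k_0=\lfloor Tt_0\rfloor$ and $k_1=\lceil\log_2(1/\delta)\rceil$. Then
$$\mathcal E_k\le2^{-\nu k+\nu(k\vee k_0)/4+o(T)}\qquad(0\le k\le k_1).\tag{9}$$
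For bounded $k/T$, this follows from Step 2 and Lemma C.1(ii). For $k/T\ge4(g(z)+1)/\nu$, it follows from (8), which bounds both $M_P(k)$ and $M_H(k)$ by $O(2^{-\alpha k}/\mu(Y\cap R))$.

**Step 4: counting incidences.** Fix a smooth even $\phi\ge0$ that is supported in $(-1,1)$, is positive on $[-\frac12,\frac12]$, and has integral $1$. Put
$$I(k)=\iint2^k\phi(2^k\Delta)\,d\lambda\,d\lambda.$$
By separation, only the diagonal contributes to $I(k_1)$. Hence $I(k_1)\le\delta^{\alpha-1}2^{O(T)}\le2^{-jT+O(T)}$.

The difference $I(k_1)-I(k_0)$ has Fourier multiplier $\hat\phi(2^{-k_1}\tau)-\hat\phi(2^{-k_0}\tau)$. Split it smoothly into the ranges $|\tau|\lesssim1$ and $|\tau|\asymp2^k$ for $k\ge1$. Since $\phi$ is even, the first range contributes $O(4^{-k_0})$. On the $k$-th range, the multiplier and its rescaled derivatives are
$$O\big(\min\{4^{k-k_0},\ 1,\ 4^{-d(k-k_1)}\}\big).$$
Apply Lemma C.2 to each piece. Use (9) for $k\le k_1$, and use $\mathcal E_k\le2^{(k-k_1)(d+1)/2}\mathcal E_{k_1}$ for $k>k_1$. Summing gives
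$$I(k_0)\le2^{-3\nu k_0/4+o(T)}.\tag{10}$$

For a lower bound, take point cubes $P$ and hyperplane cubes $H$ whose side is a small constant times $2^{-k_0}$. If $P\cap H\ne\emptyset$, then $|\Delta(\omega',\omega)|\le2^{-k_0-1}$ for all $\omega'\in P$ and $\omega\in H$. Let $\mathsf P$ and $\mathsf H$ be the cubes containing a $\lambda$-random flag. They take $O(n_1(R))$ and $O(n_2(R))$ values, respectively. Jensen's inequality, together with the bound on entropy by the logarithm of the support size, gives
$$2^{-k_0}I(k_0)\gtrsim\sum_{\lambda(P\cap H)>0}\lambda(P)\lambda(H)=\mathbb E\frac{\lambda(\mathsf P)\lambda(\mathsf H)}{\lambda(\mathsf P\cap\mathsf H)}\gtrsim\frac1{n_1(R)\,n_2(R)\max_{P,H}\lambda(P\cap H)}.$$
Each $P\cap H$ is covered by $O(2^{k_0})$ sets of shape $(k_0,k_0)$. Hence
$$\lambda(P\cap H)\le2^{k_0-T(g(z+t_0\mathbf 1)-g(z))+o(T)}.$$
Lemma C.1(i) now gives $I(k_0)\ge2^{-\nu k_0/2-o(T)}$. Since $k_0/T\to t_0>0$, this contradicts (10). ∎
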